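# How Much Trust Does Online Analytics Need? Limits of Online Shuffling and a Horizon-Free Curator

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Li, Xin and Yang showed that sparse vectors can be aggregated online under local differential privacy at the offline error rate, and proposed shuffling at every timestamp to amplify privacy further. We ask whether amplification can always compensate for working online. Users hold binary streams from a known family, and each entry of the mean must be estimated to constant error with constant probability.

We construct families of $T$-step vector streams for which an offline $\epsilon$-locally private protocol needs only $O(1/\epsilon^2)$ users, for $\epsilon\le1$. An online shuffle protocol needs $n=\Omega(\log T/\epsilon)$ users, whatever its local budget and number of messages, if it has no server feedback and stays $(\epsilon,\frac1{5n})$-private when half of the users drop out. On some of these families, even an online trusted curator needs $\Omega(\log T/\epsilon)$ users under pure privacy.

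In contrast, a curator with approximate privacy avoids all dependence on the horizon. If a family of binary streams has an offline non-interactive local protocol with $n_0$ users and budget at most 1, then an online curator tracks all its entries within $\alpha$, with probability one, using $\mathrm{poly}(n_0,1/\alpha,1/\epsilon,\log(1/\delta))$ users. This curator is not computationally efficient.

## 1 INTRODUCTION

Telemetry and location services publish statistics while their users are still generating data. A private protocol for this task faces two restrictions:

(1) **limited trust.** Raw data may have to stay on the device (the local model), with at most an anonymous channel to the server (the shuffle model).

(2) **real-time responding.** The estimate for timestamp $t$ is due before later data exist.

Wang, Li, Xin and Yang [1] give encouraging results on both. Their ExSub mechanism aggregates sparse ternary vectors online at the optimal offline rate. They also argue that *online shuffling*, which unlinks the messages of a user, amplifies privacy more than shuffling whole reports does. They close by asking about the gap between online and offline estimation for other problems.

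One might hope that shuffling pays for any such gap, so that an online shuffle protocol is always about as good as an offline local one. We show that this fails by an unbounded factor, and we identify an amount of trust that bounds the gap by a polynomial.

**Table 1: Users needed for the family $K_{N,2^N}$ of Section 4, with $\epsilon=1$.**

| model | online? | users |
|---|---|---|
| local, $\delta=0$ | ✗ | $O(1)$ |
| robust shuffle, no feedback, $\delta\le\frac1{5n}$ | ✓ | $\Omega(\log T)$ |
| robust shuffle, no feedback, $0<\delta\le\frac1N$ | ✓ | $O(\log T\sqrt{\log(1/\delta)})$ |
| curator, $\delta=0$ | ✓ | $\Omega(\log T)$ |
| curator, $0<\delta\le\frac12$ | ✓ | $O(\log^{3/2}(1/\delta))$ |

### 1.1 Our Contributions

A stream has $d$ bits at each of $T$ timestamps. A protocol is *accurate* for a family $K$ of streams if, for every dataset in $K^n$ and every single entry, it estimates the mean of that entry within $1/10$ with probability at least $9/10$. Section 3 defines the models.

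**Theorem 1.1.** *For integers $2\le N\le m\le2^N$ there is a family $K_{N,m}$ of binary streams with $T=m2^{N+1}$ and $d=(2m)^N$, so that $N=\Theta(\log T)$, with the following properties for $0<\epsilon\le1$.*

*(a) There is an accurate offline $\epsilon$-local protocol with $O(1/\epsilon^2)$ users, each sending two bits.*

*(b) Every accurate, robustly $(\epsilon,\delta)$-private online shuffle protocol without feedback and with $\delta\le1/(5n)$ has $n\ge N/(110\epsilon)$ users. For $0<\delta\le1/N$, such a protocol can be accurate and robustly $(\epsilon,\delta)$-private with $O(N\sqrt{\log(1/\delta)}/\epsilon)$ users.*

*(c) If $m=2^N$, every accurate $(\epsilon,0)$-private online curator has $\Omega(N/\epsilon)$ users.*

**Theorem 1.2.** *Suppose $K\subseteq\{0,1\}^{d\times T}$ has an accurate offline non-interactive $\epsilon_0$-local protocol with $n_0$ users, where $\epsilon_0\le1$. Put $\kappa=\max\{1,n_0\epsilon_0^2\}$. For $\alpha,\epsilon\in(0,1]$ and $\delta\in(0,1/2]$, there is an $(\epsilon,\delta)$-private online curator whose maximum error over all $dT$ entries is at most $\alpha$ with probability one, provided that*
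$$n\ge\tilde O\left(\frac{\kappa^{7/2}\log^{3/2}(1/\delta)}{\alpha^4\epsilon}\right).$$
*The hidden factors are polylogarithmic in $\kappa$, $1/\alpha$ and $1/\epsilon$, and do not depend on $d$ or $T$.*

In summary:

- **Online shuffling cannot close the gap.** For $m=N$, the hard streams have only $s=O(\log^2T)$ changes, so they lie in the sparse setting of [1]. No redesign of the randomizer and no sharper amplification analysis beats $\Omega(\sqrt s/\epsilon)$ users in the model of part (b). Offline, the dependence on $s$ disappears.
- **Working online can cost more than giving up all trust.** Under pure privacy, an online curator can need unboundedly more users than an offline local protocol, even for means of bits.
- **A curator with $\delta>0$ bounds the gap by a polynomial for every binary family.** By Theorem 1.1, the curator cannot be replaced by a robust shuffler without feedback, and $\delta$ cannot be zero.

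### 1.2 Organization

Section 2 reviews related works and Section 3 fixes the models. Section 4 constructs the hard family, and Section 5 gives the online lower bounds. Section 6 presents the horizon-free curator, and Section 7 concludes. Longer proofs are in the appendices.

## 2 RELATED WORKS

### 2.1 Online Locally Private Protocols

Erlingsson et al. [2] track streams with few changes using a tree of partial sums. Ohrimenko et al. [3] improve the dependence on the number of changes, and ExSub [1] matches the offline rate for sparse vectors. These works treat the family of *all* sparse streams. Our example is consistent with them, since it is a subfamily whose extra structure helps only offline.

### 2.2 Offline Locally Private Protocols

Edmonds et al. [4] approximately characterize non-interactive local estimation by an approximate factorization norm. Daniely and Feldman [5] show that non-interactive local learning requires a margin, and our Lemma 6.1 is a version of their observation. Our offline protocol uses the familiar fact that Hamming distance one has a constant-size randomized sketch (see, e.g., [6]).

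### 2.3 Shuffling and Trusted Curators

Robust shuffle privacy is due to Balcer et al. [7]. Our hybrid argument follows Cheu and Ullman [8], and Poisson dummy messages appear in [9]. The new ingredient is a bound that uses the order of time. Its reduction to corner submatrices is the easy direction of Arveson's distance formula [10].

Earlier separations compare an online curator with an offline *curator*. Jain et al. [11] use nonlinear statistics. Cohen et al. [12] prove an $\Omega(\min\{n,\log T\})$ bound on the maximum error of online counting. The corresponding offline problem already needs $\Omega(\log^2T)$ users in the non-interactive local model [4]. In Theorem 1.1 the offline protocol is local and has constant cost, and the lower bounds require only accuracy for one entry at a time.

Nikolov et al. [13] answer online queries about a fully known dataset, with logarithmic losses in the universe size and the number of queries. Ghazi et al. [14] sanitize Littlestone classes offline. Our curator must work without seeing the rest of any user's record. We use their notion of irreducibility, a decomposition in the style of [14, 15], and the guess-and-correct scheme of the median mechanism [16]. What we add is a private monitor whose cost does not grow with the number of queries.

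## 3 BACKGROUND

### 3.1 Streams and Queries

The family $K\subseteq\{0,1\}^{d\times T}$ is public, and the dataset $D=(x_1,\dots,x_n)\in K^n$ is fixed in advance. We view each of the $dT$ entries as a *query* $q:K\to\{0,1\}$ and order the queries by timestamp. For any function $\sigma$ on $K$, write $\sigma(D)=\frac1n\sum_i\sigma(x_i)$.

### 3.2 Differential Privacy

Two distributions $P,P'$ are $(\epsilon,\delta)$-*indistinguishable* if $P(A)\le e^\epsilon P'(A)+\delta$ for all events $A$, and likewise with $P,P'$ exchanged. An output is $(\epsilon,\delta)$-*private* if replacing one user's whole stream gives indistinguishable distributions. Messages and public coins are discrete.

**Definition 3.1 (Offline local protocol).** Given public coins, each user independently applies an $(\epsilon,0)$-private randomizer to the whole stream. The server processes all the reports. There is no interaction.

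**Definition 3.2 (Online shuffle protocol).** At timestamp $t$, each user sends any finite number of messages. They depend only on public coins, private randomness and that user's stream up to $t$, so there is no server feedback. The server receives the multiset of these messages and then outputs its estimates for $t$. The protocol is *robustly $(\epsilon,\delta)$-private* if, for every set of at least $n/2$ users, the coins together with the multisets sent by these users alone are $(\epsilon,\delta)$-private.

This definition imposes no local budget. Amplification bounds such as the one in [1] yield robust guarantees when evaluated with $n/2$ users.

**Definition 3.3 (Online curator).** A trusted algorithm sees all streams up to $t$ and then outputs its estimates for $t$. The whole output sequence must be private.

We use two standard results [17, Theorems 3.23 and 3.20].

- *AboveThreshold.* Add $\mathrm{Lap}(4/\epsilon')$ noise to a threshold, add independent $\mathrm{Lap}(8/\epsilon')$ noise to each score, and report the first crossing, if any. Two score sequences that differ by at most 2 in each entry give $(\epsilon',0)$-indistinguishable reports.
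- *Advanced composition.* Let $\epsilon\le1$ and $\delta\le1/2$. The adaptive composition of $J$ mechanisms, each $\big(\epsilon/\sqrt{8J\ln(2/\delta)},\,\delta/(2J)\big)$-private, is $(\epsilon,\delta)$-private.

## 4 THE HARD FAMILY

### 4.1 Construction

Let $V=\{0,\dots,2m-1\}^N$, with coordinates indexed by $a=0,\dots,N-1$. Call $v_a$ *low* if $v_a<m$ and *high* otherwise. Give the point $v$ the timestamp
$$t(v)=1+\sum_a2^av_a\le T.$$

A *line in direction $a$* consists of $2m$ points that agree outside coordinate $a$. Draw an edge $w\to v$ from every low point of a line to every high point of the same line. Edges go forward in time, and there are $Nm|V|/2$ of them.

Index the $d$ coordinates of a stream by $V$. The stream $x^w$ has a 1 in coordinate $v$ at timestamp $t(v)$ whenever $v=w$ or $w\to v$. All its other entries are 0. Define
$$K_{N,m}=\{0\}\cup\{x^w:w\in V\}.$$
We call the entry $(v,t(v))$ *query $v$*. Each stream has at most $Nm+1$ ones, and $x^w$ is identically zero before timestamp $t(w)$.

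**An example.** For $N=m=2$ and $w=(1,0)$, the stream has its first 1 at timestamp 2. Its other ones are in coordinates $(2,0),(3,0),(1,2),(1,3)$, at timestamps $3,4,6,8$.

### 4.2 Offline Implementation

*Proof of Theorem 1.1(a).* Let $c(v)$ count the high coordinates of $v$, and let $\rho=1/20$. For each user, independent public coins choose two uniformly random sign-valued functions $h,h'$, and a set $R$ of coordinates that omits each coordinate independently with probability $\rho$.

A user holding $x^w$ takes the signs $h(c(w)+1,w_R)$ and $h'(w)$. A user holding $0$ takes two uniform signs. Each sign goes through randomized response with budget $\epsilon/2$, giving $z,z'$. For query $v$, the server averages
$$\coth(\epsilon/4)\big(\rho^{-1}z\,h(c(v),v_R)+z'h'(v)\big).$$

This has expectation 0 for the zero stream. For $x^w$ its expectation is
$$\mathbf 1[c(v)=c(w)+1]\,\rho^{\mathrm{Ham}(v,w)-1}+\mathbf 1[v=w].$$
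That value is 1 if $v=w$ or $w\to v$, and lies in $[0,\rho]$ otherwise. So the bias is at most $1/20$. Each term has magnitude $O(1/\epsilon)$, and Chebyshev's inequality finishes the proof. ∎

Online, the user learns $w$ only at timestamp $t(w)$, and sending the two bits at that moment would disclose $t(w)$.

## 5 LIMITS OF ONLINE PRIVACY AMPLIFICATION

### 5.1 Online Shuffling

The following lemma says that a private process running in real time can respond to $x^w$ by only about $\epsilon/N$ on a typical edge. See Appendix A for the proof.

**Lemma 5.1 (Online signal bound).** *Let $Q_0$ and $(Q_w)_{w\in V}$ be distributions of a sequence $(Z_0,\dots,Z_T)$. Suppose that each $Q_w$ is $(\epsilon,\delta)$-indistinguishable from $Q_0$ and agrees with $Q_0$ on $(Z_0,\dots,Z_{t(w)-1})$. For each $v$, let $\psi_v\in[0,1]$ be a function of $(Z_0,\dots,Z_{t(v)})$. Then, for a uniformly random edge $w\to v$,*
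$$\mathbb E_{w\to v}\big[\mathbb E_{Q_w}\psi_v-\mathbb E_{Q_0}\psi_v\big]\le\frac{22(e^\epsilon-1)}N+2\delta.$$

*Proof of the lower bound in Theorem 1.1(b).* Let $v$ be the head of a uniformly random edge. Given $v$, let $w_1,\dots,w_n$ be independent uniform in-neighbors of $v$. In hybrid $i$, users $1,\dots,i$ hold $0$ and each user $j>i$ holds $x^{w_j}$. Let $\pi_i$ be the probability that the estimate for query $v$ exceeds $1/4$.

The true mean is 0 in hybrid $n$ and at least $1/2$ in hybrid $\lfloor n/2\rfloor$. Hence $\pi_{\lfloor n/2\rfloor}-\pi_n\ge0.8$.

Fix $i>\lfloor n/2\rfloor$. Let $Z_0$ be the public coins, and let $Z_t$ be the multiset sent at timestamp $t$ by users $1,\dots,i$, of whom the first $i-1$ hold $0$. Let $Q_w$ and $Q_0$ be its laws when user $i$ holds $x^w$ and $0$, respectively. These laws do not depend on $v$. They satisfy the hypotheses of Lemma 5.1, by robustness and because $x^w$ vanishes before $t(w)$.

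Let $\psi_v(Z)$ be the probability, given $v$ and $Z$, that the estimate exceeds $1/4$ once the messages of users $j>i$ are added. It depends on $Z$ only up to timestamp $t(v)$. The pair $(w_i,v)$ is a uniform edge, and $w_i$ is independent of the other $w_j$ given $v$. The lemma therefore gives
$$\pi_{i-1}-\pi_i\le44\epsilon/N+2\delta.$$
Summing over $i$ yields $0.8\le44n\epsilon/N+2n\delta$. Since $2n\delta\le0.4$, we get $n\ge N/(110\epsilon)$. ∎

Appendix B gives the nearly matching protocol.

The separation also holds for scalar streams. Take $m=N$ and list the queries one per timestamp, in order of $t(v)$. An online protocol for these streams yields one for $K_{N,N}$. The horizon is now $T'=(2N)^N$, so the lower bound is $\Omega(\log T'/(\epsilon\log\log T'))$.

### 5.2 Curators with Pure Privacy

The hybrid argument does not apply to a curator, who can treat one user according to the data of the others. For Theorem 1.1(c), we instead give all users the same stream $x^w$.

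The curator must reveal information about $w$ at $\Theta(N)$ different time scales after $t(w)$, while group privacy limits the total to $n\epsilon$. If $n\epsilon\ll N$, little is revealed near some scale. A truncated second-moment argument then forces too many false positives on the zero dataset. See Appendix C for the proof.

A curator can simulate any online shuffle protocol. So for $\delta=0$ this bound also covers protocols that use feedback or are not robust.

## 6 THE HORIZON-FREE CURATOR

The curator publishes guesses and corrects them when a private monitor raises an alarm. Monitoring every query with AboveThreshold would cost a factor $\log(dT)$. Monitoring only queries with a new pattern on the dataset is not private, because the times at which new patterns appear depend on individual users.

We instead build a *public* schedule of tests. On any one dataset, only boundedly many of them can have a positive score.

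### 6.1 Dimension Bounds

For a set $H$ of queries, let $H_{x,b}=\{q\in H:q(x)=b\}$. Its *rank* $\mathrm{rk}(H)$, or Littlestone dimension, is defined recursively. The empty set has rank $-1$, nonempty sets have rank at least 0, and $\mathrm{rk}(H)\ge j+1$ if for some $x\in K$ both $H_{x,0}$ and $H_{x,1}$ have rank at least $j\ge0$. Exchanging the roles of queries and streams defines the Littlestone dimension of $K$.

Fix $\eta\in[\alpha/4,\alpha/2]$ with $1/\eta$ an integer. The *depth* of a set $\mathcal D\subseteq K^n$ is defined by the same recursion, now splitting $\mathcal D$ into
$$\{D\in\mathcal D:q(D)\le c\}\quad\text{and}\quad\{D\in\mathcal D:q(D)\ge c+\eta\}$$
for some query $q$ and real $c$. This is a sequential fat-shattering dimension [18]. Rank and depth are monotone under inclusion. By induction, a set of depth $j$ contains a subset of depth $j$ with at most $2^j$ datasets.

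**Lemma 6.1.** *Under the hypothesis of Theorem 1.2, both Littlestone dimensions are at most $k=\lceil144\kappa\rceil$. Moreover, there is an integer $F\ge k$ with $F=O(k\eta^{-2}\log(k/\eta))$ such that $K^n$ has depth at most $F$ for every $n$.*

See Appendix D for the proof. The rest of this section uses only these bounds.

For nonempty $\mathcal D$, the *guess* for $q$ is the largest $g\in\{0,\eta,\dots,1\}$ such that $\{D\in\mathcal D:q(D)\ge g\}$ has the same depth as $\mathcal D$. For both signs $\zeta=\pm1$,
$$\mathrm{depth}\{D\in\mathcal D:\zeta(q(D)-g)\ge\eta\}<\mathrm{depth}(\mathcal D).\tag{1}$$
For $\zeta=1$ this follows from the maximality of $g$. For $\zeta=-1$, equality would give a split showing that $\mathcal D$ has larger depth.

### 6.2 Mechanism Design

**Cores.** A nonempty set $H$ of queries is *$p$-irreducible* [14] if any $p$ streams can be labeled so that the queries in $H$ agreeing with these labels still have rank $\mathrm{rk}(H)$.

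If $p\ge1$, each $x$ has a unique label $\sigma_H(x)$ that preserves the rank, since two such labels would increase it. Restricting $H$ to agree with $\sigma_H$ on $j\le p$ streams leaves a nonempty $(p-j)$-irreducible set of the same rank. If $j<p$, this set has the same function $\sigma_H$.

Set
$$p=n2^F+1,\qquad p_r=2^{k-r}p\quad(0\le r\le k).$$
A *core of rank $r$* is a $p_r$-irreducible set of rank $r$. Every singleton $\{q\}$ is a core of rank 0, with $\sigma_{\{q\}}=q$.

**Candidates.** The mechanism runs in phases, each with a fixed public set $\mathcal D$. Let $P_g$ contain the queries seen so far in the phase whose guess is $g$. For each sign $\zeta$, the *candidate* $(g,\zeta,r,\sigma)$ is *born* at the first query at which $P_g$ contains a core $H$ of rank $r$ with $\sigma_H=\sigma$. Given $\mathcal D$ and the start of the phase, the births do not depend on the data.

**Scores.** We attach three numbers to a candidate.

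- Its *excess* is $\zeta n(\sigma(D)-g)$.
- Its *level* is the maximum of $\eta n$ and the excesses of all candidates $(g,\zeta,r',\sigma')$ with $r'>r$ born at the same query or earlier.
- Its *score* is $\max\{0,\text{excess}-\text{level}\}$.

Replacing one stream changes each score by at most 2. Scores can be computed online, because $\sigma_H(x)$ is determined by the public family $K$ and the already observed bits $(q(x))_{q\in H}$.

**Lemma 6.2 (Few positive scores).** *For every dataset, even if a phase continues through the last query, the number of its candidates with positive score is at most*
$$B=2(1/\eta+1)(k+1)(n+2)(2^kp)^k.$$

See Appendix E for the proof. Define
$$\epsilon'=\frac{\epsilon}{\sqrt{8(F+1)\ln(2/\delta)}},\qquad\delta'=\frac{\delta}{8(F+1)},\qquad W=\frac{32}{\epsilon'}\ln\frac{2B+1}{\delta'}.$$

**Algorithm 1: The horizon-free curator.** Initially $\mathcal D=K^n$.

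1. Start a phase: empty all the sets $P_g$ and draw $\nu_0\sim\mathrm{Lap}(4/\epsilon')$.
2. Compute the guess $g$ for the current query, and add the query to $P_g$.
3. Examine the newly born candidates in a fixed order. For each, with score $S$, draw $\nu\sim\mathrm{Lap}(8/\epsilon')$. Raise an alarm if $S\ge W$, or if $S>0$ and $S+\nu\ge W/2+\nu_0$.
4. At the first alarm, say for $(g,\zeta,r,\sigma)$, replace $\mathcal D$ by $\{D'\in\mathcal D:\zeta(\sigma(D')-g)\ge\eta\}$. Return to step 1 with the same query.
5. If there is no alarm, publish $g$ and go to step 2 with the next query.

### 6.3 Privacy and Utility Guarantees

*Proof of Theorem 1.2.* **Number of phases.** An alarm requires a positive score, and hence an excess above $\eta n$. So the true dataset always remains in $\mathcal D$.

Suppose an update preserved the depth of $\mathcal D$. At most $2^F$ datasets in the updated set witness that depth, and they involve fewer than $p$ streams. The core behind the alarm contains a query $q$ that agrees with $\sigma$ on all these streams. Every witness $D'$ therefore satisfies $\zeta(q(D')-g)\ge\eta$. Since $q$ has guess $g$, this contradicts (1). Thus each alarm lowers the depth, and there are at most $F+1$ phases.

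**Accuracy.** Suppose $g$ is published for $q$. Every candidate born so far in the phase has score below $W$. Fix $\zeta$, and let $M_r$ be the maximum of $\eta n$ and the excesses of the born candidates with this $g,\zeta$ and rank at least $r$.

A candidate of rank $r$ has level at most $M_{r+1}$, so $M_r\le M_{r+1}+W$. Also $M_{k+1}=\eta n$. Since $(g,\zeta,0,q)$ has been born,
$$\zeta n(q(D)-g)\le M_0\le\eta n+(k+1)W.$$
The error is therefore always at most $\alpha$ if $n\ge2(k+1)W/\alpha$. Since $\ln B=O(k(F+\log n))$, it suffices that
$$n\ge C\,\frac{k\sqrt{F\log(1/\delta)}\,\big(kF+k\log n+\log(1/\delta)\big)}{\alpha\epsilon}$$
for an absolute constant $C$. Substituting $F=\tilde O(k/\alpha^2)$ gives the stated bound.

**Privacy.** The output of a phase is the candidate that raised its alarm, or "none". Fix the earlier outputs and neighboring datasets $D,D'$. At most $2B$ candidates have positive score on $D$ or on $D'$, and no other candidate can raise an alarm on either dataset.

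Run ordinary AboveThreshold with threshold $W/2$ on just these candidates. It agrees with the phase whenever all its noise variables have magnitude below $W/4$. This fails with probability at most $(2B+1)e^{-\epsilon'W/32}=\delta'$.

Each phase is therefore $(\epsilon',(1+e^{\epsilon'})\delta')$-private, and $(1+e^{\epsilon'})\delta'\le\delta/(2(F+1))$. Advanced composition makes the sequence of phase outputs $(\epsilon,\delta)$-private. The published guesses are a function of this sequence. ∎

## 7 CONCLUSION AND DISCUSSION

The agreement between online and offline rates found in [1] does not extend to all families of sparse streams, and robust online shuffling without feedback cannot restore it. A curator with pure privacy can also lose an unbounded factor. A curator with approximate privacy loses at most a polynomial on every binary family, at any horizon.

**Discussion on the scope of the bounds.** Our separations concern accuracy for each entry. We claim no separation for total squared error, and the constant offline cost does not apply to maximum error. For $\delta>0$, shuffle protocols that use feedback or are not robust remain open. The exponent $7/2$ is not optimized, and we do not know an efficient version of Algorithm 1.

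## A PROOF OF THE ONLINE SIGNAL BOUND

We first bound the edges that cross a single timestamp.

**Lemma A.1.** *For every timestamp $\tau$ and all $f,g\in\mathbb R^V$,*
$$\sum_{w\to v:\ t(w)\le\tau\le t(v)}f_vg_w\le22m\|f\|_2\|g\|_2.$$

*Proof.* Call a line *active* if it contains an edge in this sum. For an active line $\ell$, let $f(\ell)$ be the sum of $f_v$ over its high points with $t(v)\ge\tau$. Let $g(\ell)$ be the sum of $g_w$ over its low points with $t(w)\le\tau$. The left side equals $\sum_\ell f(\ell)g(\ell)$.

Number the points contributing to $f(\ell)$ as $j=0,1,\dots$ by increasing distance from $\tau$, and write $f_{(j)}$ for their values. Since $\sum_{j=1}^mj^{-1/2}\le2\sqrt m$, Cauchy–Schwarz gives
$$f(\ell)^2\le2f_{(0)}^2+4\sqrt m\sum_{j\ge1}\sqrt j\,f_{(j)}^2.$$

If $v$ has number $j$ on an active line in direction $a$, then
$$j\le|t(v)-\tau|/2^a<2m.$$
Summing a geometric series over $a$, the values $\sqrt j$ attached to a fixed $v$ total at most $\sqrt{2m}/(1-2^{-1/2})<5\sqrt m$. Each point lies on $N$ lines, so
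$$\sum_\ell f(\ell)^2\le(2N+20m)\|f\|_2^2\le22m\|f\|_2^2.$$
The same argument applies to $g$, and Cauchy–Schwarz finishes the proof. ∎

*Proof of Lemma 5.1.* On the support of $Q_0$, clip the ratio $Q_w/Q_0$ to $[e^{-\epsilon},e^\epsilon]$ and subtract 1. Call the result $\phi_w$. Then $|\phi_w|\le e^\epsilon-1$. By indistinguishability, the signed measure $Q_w-Q_0-\phi_wQ_0$ has positive and negative parts of mass at most $\delta$ each.

Let $E_\tau$ be conditional expectation under $Q_0$ given $(Z_0,\dots,Z_\tau)$, and let $\Delta_\tau=E_\tau-E_{\tau-1}$. For an edge $w\to v$, put $\psi'=\psi_v-E_{t(w)-1}\psi_v$, so that $|\psi'|\le1$. Since $Q_w$ and $Q_0$ agree before $t(w)$,
$$\mathbb E_{Q_w}\psi_v-\mathbb E_{Q_0}\psi_v=\int\psi'\,d(Q_w-Q_0)\le\mathbb E_{Q_0}[\psi'\phi_w]+2\delta.$$

Now $\psi'=\sum_{\tau=t(w)}^{t(v)}\Delta_\tau\psi_v$. By orthogonality of martingale differences, with norms taken in $L^2(Q_0)$,
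$$\mathbb E_{Q_0}[\psi'\phi_w]\le\sum_{\tau=t(w)}^{t(v)}\|\Delta_\tau\psi_v\|\,\|\Delta_\tau\phi_w\|.$$

Sum this over the edges, apply Lemma A.1 for each $\tau$, and then apply Cauchy–Schwarz over $\tau$. The total is at most
$$22m\Big(\sum_v\mathrm{Var}_{Q_0}\psi_v\Big)^{1/2}\Big(\sum_w\|\phi_w\|^2\Big)^{1/2}\le11m|V|(e^\epsilon-1).$$
Dividing by the number of edges, $Nm|V|/2$, proves the lemma. ∎

## B PROOF OF THE SHUFFLE UPPER BOUND

Use one symbol for each point $v$, sent at timestamp $t(v)$, and one symbol for each line, sent at the timestamp of its first high point.

A user holding $x^w$ learns $w$ from the first 1 of the stream. At the prescribed timestamps, the user sends the symbol of $w$ and the symbols of all lines on which $w$ is low. Every user also sends an independent $\mathrm{Poisson}(2\mu/n)$ number of dummy copies of each symbol. Here $\mu=CN\log(1/\delta)/\epsilon^2$ for a large constant $C$.

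**Accuracy.** The true count for query $v$ is the count of its point symbol plus the counts of the lines on which $v$ is high. Subtracting the expected number of dummies gives an unbiased estimate with variance at most $2\mu(N+1)$. By Chebyshev's inequality, $O(\sqrt{\mu N})$ users suffice.

**Privacy.** The view of any $n/2$ or more users is a post-processing of their true counts plus independent $\mathrm{Poisson}(\mu)$ noise. Replacing one stream shifts at most $2N+2$ counts by $\pm1$.

A shifted count with noise $Y$ contributes $\ln((Y+1)/\mu)$ or $\ln(\mu/Y)$ to the privacy loss. Put $u=(Y-\mu)/\mu$. For $|u|\le1/2$, the contribution is at most $\pm u+u^2+1/\mu$, with the sign fixed by the direction of the shift.

By Bernstein's inequality and $\delta\le1/N$, the following both hold with probability at least $1-\delta$:

- every such $|u|$ is $O(\sqrt{\log(1/\delta)/\mu})$;
- the signed sum of the $u$'s is $O(\sqrt{N\log(1/\delta)/\mu})$.

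For large $C$, the total loss is then at most $\epsilon$. ∎

## C PROOF OF THE PURE-PRIVACY LOWER BOUND

Let $m=2^N$ and $\lambda=n\epsilon$. Suppose that $\lambda\le c_0N$ for a sufficiently small absolute constant $c_0$.

Keep only the output bits that indicate the events $A_v=\{\text{estimate for }v>1/2\}$. Let $Q_w$ and $Q_0$ be their laws when all users hold $x^w$ and $0$, respectively. Accuracy gives $Q_0(A_v)\le0.1$, and $Q_w(A_v)\ge0.9$ whenever $w\to v$.

Let $L_w(\tau)$ be the likelihood ratio of $Q_w$ to $Q_0$ on the outputs up to $\tau$, held constant after $T$. It is a positive $Q_0$-martingale and equals 1 for $\tau<t(w)$. By group privacy it is at most $e^\lambda$.

**Most scales reveal little.** Put $J=2N+1$ and
$$\tau_b(w)=t(w)+2^b-2,\qquad Y_b=\ln\frac{L_w(\tau_b(w))}{L_w(\tau_{b-1}(w))}\quad(1\le b\le J).$$
The conditional relative entropies $\lambda_b=\mathbb E_{Q_w}Y_b$ are nonnegative and sum to at most $\lambda$.

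The expected negative part of $Y_b$ is at most $\mathbb E_{Q_w}(e^{-Y_b}-1)_+$, which is an expected conditional total variation distance. Pinsker's and Jensen's inequalities bound it by $\sqrt{\lambda_b/2}$. Hence
$$\mathbb E_{Q_w}\sum_b|Y_b|\le\lambda+\sqrt{2J\lambda}.$$

Let $\theta=(\ln2)/4$. Call an index $c$ *bad* if $\sum_{i=b+1}^c|Y_i|>\theta(c-b)$ for some $0\le b<c$. Choosing such intervals greedily from the right covers all bad indices by disjoint intervals. So there are at most $\sum_b|Y_b|/\theta$ bad indices. For small $c_0$, their expected number is at most $N/20$.

Let $G_{w,a}$ be the event that the index $a+N+2$ is not bad for $w$. There are $N|V|/2$ pairs $(w,a)$ with $w_a$ low, so the average of $Q_w(G_{w,a})$ over these pairs is at least $0.9$. The lines partition these pairs into groups of size $m$. Hence some line $\ell$, in some direction $a$, has average at least $0.9$ over its low points.

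**A second moment on this line.** Put $c=a+N+2$, fix a high point $v$ of $\ell$, and define
$$X=\frac1m\sum_{w\in\ell\text{ low}}L_w(\tau_c(w))\,\mathbf 1[G_{w,a}].$$
Both $A_v$ and $G_{w,a}$ are determined by timestamp $\tau_c(w)$. Therefore $\mathbb E_{Q_0}[X\mathbf 1_{A_v}]\ge0.8$.

Consider low points $w,w'$ with $t(w')-t(w)=j2^a$, where $1\le j<m$. Set $b=a+\lfloor\log_2j\rfloor$. On $G_{w,a}$,
$$L_w(\tau_c(w))\le e^{\theta(c-b)}L_w(\tau_b(w))\le(8m/j)^{1/4}L_w(\tau_b(w)).$$
Since $\tau_b(w)<t(w')$, the martingale property gives
$$\mathbb E_{Q_0}\big[L_w(\tau_b(w))\,L_{w'}(\tau_c(w'))\big]=1.$$

The diagonal terms contribute at most $e^\lambda/m\le1$ to $\mathbb E_{Q_0}X^2$. Thus
$$\mathbb E_{Q_0}X^2\le1+\frac2m\sum_{j=1}^m(8m/j)^{1/4}\le1+\frac83\,8^{1/4}<5.5.$$
Cauchy–Schwarz gives $Q_0(A_v)\ge0.64/5.5>0.1$, a contradiction. ∎

## D PROOF OF THE DIMENSION BOUNDS

**A margin.** Fix $x_0\in K$. Let $R_i^\omega(z\mid x)$ be the offline randomizer of user $i$ with public coins $\omega$. Define
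$$\varphi(x)(\omega,i,z)=\frac{R_i^\omega(z\mid x)/R_i^\omega(z\mid x_0)-1}{e^{\epsilon_0}-1}.$$
This has norm at most 1 in the space $L^2$ in which $\omega$ has its usual law, $i$ is uniform and $z\sim R_i^\omega(\cdot\mid x_0)$.

For a nonconstant query $q$, let $P$ and $P'$ be any distributions on $\{x:q(x)=1\}$ and $\{x:q(x)=0\}$, respectively. Draw the users independently from $P$, or independently from $P'$. By accuracy, the two transcripts have total variation distance at least $0.8$. Pinsker's inequality, the chain rule and $\mathrm{KL}\le\chi^2$ give
$$1\le n_0e^{\epsilon_0}(e^{\epsilon_0}-1)^2\|\mathbb E_P\varphi-\mathbb E_{P'}\varphi\|^2\le9\kappa\|\mathbb E_P\varphi-\mathbb E_{P'}\varphi\|^2.$$

So the two convex hulls are at distance at least $1/(3\sqrt\kappa)$. Bisecting a closest pair gives $\|u_q\|\le1$ and $|c_q|\le1$ such that
$$(2q(x)-1)\big(\langle u_q,\varphi(x)\rangle-c_q\big)\ge\gamma:=\frac1{6\sqrt\kappa}\qquad\text{for all }x\in K.$$
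For a constant query, take $u_q=0$ and $c_q=\pm1$.

Represent $q$ by $(u_q,-c_q)$ and $x$ by $(\varphi(x),1)$. Both vectors have norm at most $\sqrt2$. Suppose either Littlestone dimension is at least $L$. Unfold its recursion into a binary tree and follow independent uniform signs $\xi_1,\dots,\xi_L$. Let $A_j$ be the vector at the $j$th node, which depends only on the earlier signs, and let $A^*$ be the vector at the leaf. Then
$$L\gamma\le\mathbb E\Big\langle\sum_j\xi_jA_j,A^*\Big\rangle\le\sqrt{2L}\cdot\sqrt2.$$
Hence $L\le4/\gamma^2=144\kappa$.

**Depth.** Suppose $K^n$ has depth $L\ge1$. Follow uniform signs through its tree, meeting splits $(q_j,c_j)$. Averaging over the streams of the leaf dataset shows that every path has some $x\in K$ with
$$\sum_j\xi_j\big(q_j(x)-c_j-\eta/2\big)\ge\eta L/2.$$

We use the expert lemma of [19]. A class of Littlestone dimension at most $k$ has at most $(L+1)^k$ deterministic experts, each predicting the $j$th label from $q_1,\dots,q_j$, such that every labeling of every length-$L$ sequence by a member of the class is reproduced by some expert.

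By Azuma's inequality, a fixed expert satisfies the displayed inequality with probability at most $e^{-\eta^2L/8}$. A union bound gives $\eta^2L/8\le k\ln(L+1)$, so $L=O(k\eta^{-2}\log(k/\eta))$. ∎

## E PROOF OF THE BOUND ON POSITIVE SCORES

For fixed $(g,\zeta,r)$, the level takes at most $n+2$ values. It therefore suffices to fix also a level $M$ and show that at most $(2^kp)^k$ candidates with these parameters have positive score.

Consider $P_g$ at the birth of the last such candidate, and let
$$U=\{q\in P_g:\zeta n(q(D)-g)>M\}.$$

**The set $U$ has no core of rank above $r$.** The function of such a core would agree with one of its members on all $n$ streams of $D$. Its candidate would thus have excess above $M$, and would already be born. This contradicts the value of the level.

**Decomposing $U$.** By the previous step, no subset of $U$ of rank $r'>r$ is $p_{r'}$-irreducible. So for any such subset there are $p_{r'}$ streams on which every labeling lowers its rank. Split the subset by these streams in order, stopping each branch as soon as its rank drops.

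At each split, at most one child keeps rank $r'$. This yields at most $p_{r'}+1$ pieces, each of smaller rank. Starting from $U$ and recursing gives a decision tree whose leaves have rank at most $r$, with
$$\text{height}\le\sum_{r'=r+1}^kp_{r'}=p_r-p,\qquad\#\text{leaves}\le\prod_{r'=r+1}^k(p_{r'}+1)\le(2^kp)^k.$$

**Each leaf accounts for at most one candidate.** Take a counted candidate, with core $H$ and function $\sigma$. Restrict $H$ to the queries that agree with $\sigma$ on the $n$ streams of $D$. The excess is above $M$, so the result is a subset of $U$.

Now follow the labels of $\sigma$ down the tree, restricting further at each node, until reaching a leaf $\Lambda$. In total we have imposed at most $n+p_r-p\le p_r-1$ restrictions. So $\Lambda$ contains a 1-irreducible set of rank $r$ whose function is $\sigma$.

Since $\mathrm{rk}(\Lambda)\le r$, for every $x$ the value $\sigma(x)$ is the unique $b$ with $\mathrm{rk}(\Lambda_{x,b})=r$. The leaf therefore determines $\sigma$, and the number of counted candidates is at most the number of leaves. ∎
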